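# Linear Regression Is Efficient for Testing Differential Ising Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Presence/absence networks of microbial taxa are compared by means of node-wise logistic regressions, because the linear regressions used for Gaussian graphical models are misspecified for binary data. We ask what is lost by using linear regressions anyway, and find that power is gained. Up to scaling and an explicit correction, the efficient influence function of an Ising coupling is the product of two least-squares residuals. This is exact for two taxa that lie on no common cycle. It holds approximately for almost all pairs under a Poincaré inequality, and in bounded-degree ferromagnets at all temperatures outside a set of vanishing measure. The efficiency of the de-biased logistic estimator is, for a typical pair, a product of one factor per taxon. The factor is below one as soon as the taxon has three neighbors, and on trees it is exponentially small in the degree. A permutation test based on least squares attains the sharp local detection boundary, which the logistic test misses.

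## 1 Introduction

Interactions among the members of a microbial community can change with the state of the host. When only the presence or absence of each of $p$ taxa is recorded, a common model for $X\in\{-1,1\}^p$ is the Ising model

$$\mathrm{pr}_\Theta(x)\propto\exp\Big\{\sum_{r<t}\theta_{rt}x_rx_t\Big\},\tag{1}$$

where $\Theta$ is symmetric with zero diagonal. Its nonzero entries are the edges of a graph $G$. Given independent samples from $\mathrm{pr}_{\Theta_1}$ and $\mathrm{pr}_{\Theta_2}$, one wishes to test

$$H_0:\Theta_1=\Theta_2\quad\text{versus}\quad H_1:\Theta_1\ne\Theta_2.\tag{2}$$

Xia et al. (2015) treated the Gaussian version of (2) with node-wise linear regressions. The manuscript *Testing differential microbial networks based on the Ising graphical models* (2017), hereafter TDMN, replaces them by logistic regressions; see also Cai et al. (2019). It constructs de-biased estimators of $\theta_{rt}$ with variances $s_{rt}$, measures alternatives in units of $s_{rt}^{1/2}$, and proves rate optimality by a lower bound at the empty network.

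In the present paper, we ask whether the passage from linear to logistic regression helps. Let $\Omega=(\omega_{rt})$ be the inverse covariance matrix of $X$ and let $Z=\Omega X$, so that $Z_r$ is a multiple of the least-squares residual of $X_r$ on the other coordinates. Let $s^*_{rt}$ be the Cramér–Rao bound for $\theta_{rt}$ when all couplings are unknown. For broad classes of networks and for typical pairs, we show that $Z_rZ_t$ is the efficient influence function and that

$$s^*_{rt}\approx\omega_{rr}\omega_{tt},\qquad \frac{s^*_{rt}}{s_{rt}}\approx\lambda_r\lambda_t,\qquad \lambda_r=\frac{\text{logistic residual variance of }X_r}{\text{linear residual variance of }X_r}\le1.\tag{3}$$

Thus the more logistic regression gains in prediction, the more it loses in testing. The relations (3) require neither weak couplings nor decay of correlations, and they hold on lattices at and below the critical temperature. We use them to construct a test of (2) that is optimal, with the exact constant, in a neighborhood of a given network.

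The closest earlier work is Bachschmid-Romano and Opper (2017). Their replica calculation for densely connected models with weak couplings finds a quadratic loss to be the best node-wise loss. Our results are rigorous, compare with all regular estimators, and cover sparse networks with strong couplings. For such networks the mean-field estimate $-\omega_{rt}$ of $\theta_{rt}$ is inaccurate; see Cocco and Monasson (2012), who also argue that the inverse Fisher information can remain local at criticality. On trees, $\Omega$ is known to be graph-structured (Loh and Wainwright, 2013), and Furtlehner et al. (2012) compute natural gradients analytically. Meng et al. (2023) show that, on tree-like graphs in the paramagnetic phase, the linear lasso needs the same order of sample size as the logistic lasso. Liu and Ihler (2012) observe numerically that pseudo-likelihood deteriorates on stars. Finally, the two-sample method of Kim et al. (2021) estimates, for each pair, a row of an inverse Hessian of order $\binom p2$ that is assumed to be approximately sparse. Under $H_0$ this matrix is the inverse Fisher information, whose rows we express through $p$ linear regressions.

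### 1.1 Organization of the paper

Section 2 establishes (3). Section 3 gives the test, its optimality, and a comparison with the logistic test. Section 4 evaluates the gain in an example. All proofs are in the Appendix.

## 2 Efficiency of Node-wise Regressions

In this section, we fix one network $\Theta$ and compare three influence functions. We first set the notation. Write $\Sigma=\mathbb E[XX^T]$, let $\omega_r$ be the $r$-th row of $\Omega=\Sigma^{-1}$, and let $\|\cdot\|$ and $\|\cdot\|_F$ be the operator and Frobenius norms. Note that $Z_r=\omega_r^TX$ is the unique linear form with $\mathbb E[Z_rX_l]=I(l=r)$ for all $l$. Put

$$u_r=\sum_j\theta_{rj}X_j,\qquad \varepsilon_r=X_r-\tanh u_r,\qquad w_r=\operatorname{sech}^2u_r,\qquad \nu_r=\mathbb Ew_r=\mathbb E\varepsilon_r^2 .$$

The ratio in (3) is $\lambda_r=\nu_r\omega_{rr}$. A *quadratic* is a function $Q(x)=a_0+\sum_{l<m}a_{lm}x_lx_m$, and we write $[Q]_{lm}=a_{lm}$. A function is *even* if $f(-x)=f(x)$. The ball of radius $k$ around $r$ in $G$ is $B(r,k)$.

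### 2.1 Linear and logistic scores

An influence function for $\theta_{rt}$ is a centered function $\phi$ such that

$$\mathrm{Cov}(\phi,Q)=[Q]_{rt}\quad\text{for every quadratic }Q.\tag{4}$$

Let $T=(X_lX_m)_{l<m}$ and let $\mathcal I=\mathrm{Cov}(T)$ be the Fisher information. Exactly one quadratic is an influence function, namely $q_{rt}=\{\mathcal I^{-1}(T-\mathbb ET)\}_{rt}$. It is the projection of every other influence function onto the quadratics, so its variance $s^*_{rt}$ is the smallest. Taking $Q=X_rX_t$ in (4) shows that $s^*_{rt}\ge1$.

The logistic estimator of TDMN has influence function $\varepsilon_r\{X_t-g(X_{-\{r,t\}})\}/F_{rt}$ and variance $s_{rt}=1/F_{rt}$, where $g$ attains

$$F_{rt}=\min_g\mathbb E\big[w_r\{X_t-g(X_{-\{r,t\}})\}^2\big].\tag{5}$$

This restates equations (11), (13), (16) and (17) of TDMN.

Our candidate, and its distance from efficiency, are

$$\psi_{rt}=Z_rZ_t-2\omega_{rt}^2X_rX_t,\qquad \gamma_{rt}^2=\mathrm{Var}(\psi_{rt}-q_{rt}).\tag{6}$$

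Since $\mathrm{Cov}(q_{rt},\psi_{rt})=[\psi_{rt}]_{rt}=\omega_{rr}\omega_{tt}-\omega_{rt}^2$, we have

$$|s^*_{rt}-(\omega_{rr}\omega_{tt}-\omega_{rt}^2)|\le\gamma_{rt}(s^*_{rt})^{1/2}.\tag{7}$$

### 2.2 Pairs on no common cycle

Our first result is an identity, with no restriction on the degrees or the couplings.

**Theorem 2.1.** *Suppose that no cycle of $G$ contains both $r$ and $t$. Then*

$$q_{rt}=\psi_{rt}-\mathbb E\psi_{rt},\qquad s^*_{rt}=\omega_{rr}\omega_{tt}-\omega_{rt}^2 .$$

*If in addition $\theta_{rt}=0$, then $\omega_{rt}=0$ and $s^*_{rt}/s_{rt}=\lambda_r\lambda_t$.*

When $G$ is a forest, this determines the whole matrix $\mathcal I^{-1}$ of the model in which all $\binom p2$ couplings are free. The next result quantifies the loss of logistic regression.

**Proposition 2.2.** *(a) In every network, $\lambda_r=1$ if and only if $r$ has at most two neighbors.*

*(b) If $G$ is a forest, then for all $r\ne t$,*

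$$\omega_{rr}=1+\sum_j\sinh^2\theta_{rj},\qquad s_{rt}\ge\frac1{\nu_r}\ge\prod_j\cosh\theta_{rj}.$$

*(c) Let $r$ and $t$ lie in different trees of a forest. Every influence function for $\theta_{rt}$ in the linear span of the logistic scores $\{\varepsilon_jX_l:j\ne l\}$ has variance at least $\frac14\min_{j\in\{r,t\}}(1/\nu_j-\omega_{jj})$.*

*Remark 1.* Let the nonzero couplings of a forest be bounded away from zero and infinity, and let $d_r$ be the degree of $r$. Then $s^*_{rt}=O\{(1+d_r)(1+d_t)\}$, whereas $s_{rt}$ is exponential in $\max(d_r,d_t)$. By part (c), an exponential loss for two hubs is shared by the unpenalized node-wise logistic estimators, by their averages, and by maximum pseudo-likelihood.

### 2.3 General networks

Let $\nabla_jf(x)=f(x)-f(x^{(j)})$, where $x^{(j)}$ is $x$ with its $j$-th sign reversed. Define

$$\mathcal E_p(k,R)=\frac1p\sum_{r=1}^p\max_f\mathrm{Var}\big\{\mathbb E[f\mid X_{B(r,R)^c}]\big\},$$

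where $f$ ranges over the even functions of $X_{B(r,k)}$ with $|f|\le1$. We use either of the following assumptions, in which $K$ is a constant.

(A1). $\|\Theta\|\le K$, and $\mathrm{Var}(f)\le K\sum_j\mathbb E(\nabla_jf)^2$ for every $f$.

(A2). All degrees and all $|\theta_{rt}|$ are at most $K$, and $\lim_{R\to\infty}\limsup_{p\to\infty}\mathcal E_p(k,R)=0$ for every $k$.

Assumption (A1) allows dense networks. It holds when the spectrum of $\Theta$ lies in an interval of fixed length below one (Bauerschmidt and Bodineau, 2019). It also holds for ferromagnets with $\|\Theta\|$ and $\max_r\sum_t\Sigma_{rt}$ bounded (Bauerschmidt and Dagallier, 2024), and, by tensorization, for components of bounded size with bounded couplings. Assumption (A2) allows long-range order. Distant taxa may reveal the overall sign of a neighborhood, but nothing else about it.

**Theorem 2.3.** *Under (A1), there is a constant $C$ depending only on $K$ such that, for every $r$,*

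$$\sum_{t\ne r}\Big\{\gamma_{rt}^2+(s^*_{rt}-\omega_{rr}\omega_{tt})^2+\Big(\frac{s^*_{rt}}{s_{rt}}-\lambda_r\lambda_t\Big)^2\Big\}\le C.$$

In particular, each taxon has at most $C/\eta^2$ partners for which (3) is in error by more than $\eta$, however large $p$ is.

**Theorem 2.4.** *Under (A2), as $p\to\infty$,*

$$\mathcal D_p:=\binom p2^{-1}\sum_{r<t}\Big\{\mathbb E|\psi_{rt}-\mathbb E\psi_{rt}-q_{rt}|+|s^*_{rt}-\omega_{rr}\omega_{tt}|+\Big|\frac{s^*_{rt}}{s_{rt}}-\lambda_r\lambda_t\Big|\Big\}\to0.$$

*If $\max_r\|\omega_r\|_1$ is bounded, then the average of $\gamma_{rt}^2$ also tends to zero.*

**Corollary 2.5.** *Let $\Theta=\beta J_p$.*

*(a) Suppose that $J_p$ has at most $K$ nonzero entries in each row, all in $[1/K,K]$. Then $\mathcal D_p\to0$ in Lebesgue measure on every compact interval of values $\beta>0$.*

*(b) Suppose that $J_p$ is the adjacency matrix of a discrete torus of fixed dimension, or of a regular graph of fixed degree at least three with girth tending to infinity. Then $\mathcal D_p\to0$ for every $\beta>0$, including the critical value.*

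*Remark 2.* Some assumption is needed. Join two nodes to each of the other $p-2$ with a common nonzero coupling, and choose their mutual coupling so that their product is uniform on $\{-1,1\}$. For the other nodes, $\varepsilon_r$ is linear and all $w_r$ equal one nonconstant variable $w$. Hence $q_{rt}=\varepsilon_r\varepsilon_t/\mathbb Ew^2$, and $s^*_{rt}=1/\mathbb Ew^2<1/(\mathbb Ew)^2=\omega_{rr}\omega_{tt}$.

## 3 Global Testing of Differential Networks

We now turn $\psi_{rt}$ into a test of (2). The two samples have sizes $n_1$ and $n_2$. Put $N=n_1+n_2$, $n=n_1n_2/N$ and $\epsilon=(\log p/n)^{1/2}$. For a function $f$, let $D(f)$ be its mean over the first sample minus its mean over the second.

### 3.1 The testing procedure

The procedure has one tuning parameter $M$, an upper bound for $\max_r\|\omega_r\|_1$.

**Algorithm 1** Global testing by least squares

1. With $\hat\Sigma$ the second-moment matrix of the pooled sample, compute for each $r$
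$$\hat\omega_r\in\arg\min\{b^T\hat\Sigma b-2b_r:\|b\|_1\le M\},$$
breaking ties by a rule that depends only on $\hat\Sigma$.
2. Put $\hat\psi_{rt}(x)=(\hat\omega_r^Tx)(\hat\omega_t^Tx)-2\hat\omega_{rt}\hat\omega_{tr}x_rx_t$, and let $\hat\sigma_{rt}^2$ be its empirical variance in the pooled sample. Form
$$L_{n,p}=\max_{r<t}\frac{n^{1/2}|D(\hat\psi_{rt})|}{\max(\hat\sigma_{rt},1)}.$$
3. Reject $H_0$, and write $\Psi_\alpha=1$, if $L_{n,p}$ exceeds the $1-\alpha$ quantile of its distribution under random permutation of the sample labels.

*Remark 3.* Step 1 is a constrained form of node-wise linear regression. It does not use the labels, so it is performed only once. The leading part of $D(\hat\psi_{rt})$ linearizes the difference of two inverse covariance matrices, which is the quantity tested by Xia et al. (2015). The Gaussian variance formula is replaced here by an empirical variance.

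### 3.2 Size and asymptotic power

We study the test near a base network $\Theta$, which is unknown to the procedure and at which $\Omega$, $s^*_{rt}$ and $\gamma_{rt}$ are evaluated. We assume the following.

(A3). $n_1\asymp n_2$, $p\to\infty$, $M\to\infty$, $\max_r\|\omega_r\|_1\le M$, and $M^{22}(\log p)^3=o(n)$.

We have not optimized the exponent of $M$. Write $|A|_1=\sum_{r<t}|A_{rt}|$. For a set $\mathcal S$ of pairs, let

$$\mathcal V(c,\mathcal S)=\Big\{(\Theta_1,\Theta_2):\ \max_{k=1,2}|\Theta_k-\Theta|_1\le6M^2\epsilon,\ \ \max_{(r,t)\in\mathcal S}\frac{|\theta_{rt,1}-\theta_{rt,2}|}{(s^*_{rt}/n_1+s^*_{rt}/n_2)^{1/2}}\ge c(\log p)^{1/2}\Big\}.$$

This is a local version of the class $\mathcal U(c)$ of TDMN, with $s^*_{rt}$ in place of $s_{rt}$. Several couplings may change at once, so one change may mask another. The graphs of $\Theta_1$ and $\Theta_2$ are unrestricted.

Let $\mathcal R=\{(r,t):\gamma_{rt}^2\le M^{-5}\}$. If $G$ is a forest, $\mathcal R$ contains every pair. Under (A1), it omits $O(M^5)$ pairs per taxon. Under (A2) with $\max_r\|\omega_r\|_1$ bounded, it omits $o(p^2)$ pairs if $M$ grows slowly enough.

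**Theorem 3.1.** *For all sample sizes, $\mathrm{pr}(\Psi_\alpha=1)\le\alpha$ whenever the two populations have the same distribution, Ising or not. Under (A3), for every $c>2$,*

$$\inf_{(\Theta_1,\Theta_2)\in\mathcal V(c,\mathcal R)}\mathrm{pr}(\Psi_\alpha=1)\to1.$$

The next theorem shows that this boundary cannot be lowered on any positive fraction of the pairs. Let $\mathcal T_\alpha$ be the set of tests with level $\alpha$ at $\Theta_1=\Theta_2=\Theta$. These tests may depend on $\Theta$.

**Theorem 3.2.** *Assume (A3), and suppose that either (A1) holds or $G$ is a forest with bounded couplings. If $|\mathcal S|\ge\eta p^2$ for a fixed $\eta>0$, then for every $c<2$,*

$$\limsup\ \sup_{T_\alpha\in\mathcal T_\alpha}\ \inf_{(\Theta_1,\Theta_2)\in\mathcal V(c,\mathcal S)}\mathrm{pr}(T_\alpha=1)\le\alpha.$$

The logistic test of TDMN rejects when $\max_{r<t}W_{rt}^2\ge z_\alpha+4\log p-\log\log p$. Here $W_{rt}$ is the standardized difference of the two de-biased estimators, and $(8\pi)^{-1/2}e^{-z_\alpha/2}=-\log(1-\alpha)$. The analysis of that test rests on the expansion

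$$\max_{r<t}|W_{rt}-\widetilde W_{rt}|=o_{\mathrm p}\{(\log p)^{-1/2}\}.\tag{8}$$

In $\widetilde W_{rt}$, the variances are the true ones, and each estimator is replaced by the true coupling plus the sample mean of its influence function.

**Proposition 3.3.** *Assume (A3), and let $\min_{r<t}F_{rt}$ be bounded away from zero. Let $\Theta_2=\Theta$, and let $\Theta_1$ differ from $\Theta$ at a single pair $(r,t)$, by at most $c\epsilon s_{rt}^{1/2}$ with $c<2$. If (8) holds, then the power of the logistic test is at most $-\log(1-\alpha)+o(1)$.*

*Remark 4.* Consider a change of size $a\epsilon$ at a pair in $\mathcal R$, where $a$ lies between $2(s^*_{rt})^{1/2}$ and $2s_{rt}^{1/2}$ and is bounded away from both. At level 5%, Algorithm 1 has limiting power one, while the logistic test has limiting power below 5.2%. At hubs, the guarantees differ in rate. In the forests of Remark 1, $\epsilon s_{rt}^{1/2}$ diverges once $d_r$ exceeds a large multiple of $\log n$. Subject to (A3), Algorithm 1 still detects changes of order $\{(1+d_r)(1+d_t)\log p/n\}^{1/2}$.

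*Remark 5.* Our power statements concern the global hypothesis and local alternatives. Running both tests at level $\alpha/2$ retains the guarantees of both. We do not propose least squares for the entry-wise hypotheses, because on a short cycle $\omega_{rt}$ can change while $\theta_{rt}$ does not.

## 4 Numerical Illustration

Table 1 evaluates the formulas for two non-adjacent nodes of degree $d$ in a forest. All couplings have magnitude $0.5$, the upper end of the range from which TDMN draws its simulated networks. The entries come from Proposition 2.2(b) and equation (9) below. The last row is the asymptotic ratio of the sample sizes required by the logistic and linear statistics.

Table 1: Variances for two nodes of degree $d$ in a forest

| $d$ | 2 | 4 | 10 | 20 | 40 |
|---|---|---|---|---|---|
| $\omega_{rr}$ | 1.54 | 2.09 | 3.72 | 6.43 | 11.9 |
| $1/\nu_r$ | 1.54 | 2.21 | 5.69 | 23.7 | about 340 |
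| $s_{rt}/s^*_{rt}$ | 1 | 1.12 | 2.35 | 13.6 | about 830 |

## A Technical Details and Proofs

### A.1 Auxiliary Lemmas

We collect four lemmas. The first uses the Hubbard–Stratonovich transformation.

**Lemma A.1.** *If $\|\Theta\|\le K$ and $\max_r\mathbb E|u_r|\le K$, then $\|\Omega\|$ and $\|\mathcal I^{-1}\|$ are bounded by a constant depending only on $K$.*

*Proof.* Let $J=\Theta+KI\succeq0$ and $Y=J^{1/2}X+\xi$, where $\xi$ is an independent standard normal vector. Given $Y$, the law of $X$ is proportional to $\exp(h^Tx)$ with $h=J^{1/2}Y$. Its coordinates are therefore independent, with variances $\operatorname{sech}^2h_l\ge e^{-2|h_l|}$. For a quadratic $Q$, the orthogonal expansion under this product law gives

$$\mathrm{Var}(Q)\ge\mathbb E\,\mathrm{Var}(Q\mid Y)\ge\sum_{l<m}[Q]_{lm}^2\,\mathbb Ee^{-2|h_l|-2|h_m|}.$$

Since $\mathbb E|h_l|\le2K+K^{1/2}$, Jensen's inequality bounds the last expectation from below. Linear forms are treated in the same way. □

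**Lemma A.2.** *We have $F_{rt}=16\sum_{x_{-\{r,t\}}}\{\sum_{x_r,x_t}1/\mathrm{pr}_\Theta(x)\}^{-1}$ and $|\log F_{rt}-\log\mathbb E[w_rw_t]|\le6|\theta_{rt}|$.*

*Proof.* Condition on $X_{-\{r,t\}}$, and let $\pi_{ab}$ be the probability that $(X_r,X_t)=(a,b)$. The conditional mean of $w_rI(X_t=b)$ is $m_b=4/(\pi_{+b}^{-1}+\pi_{-b}^{-1})$. The conditional minimum in (5) is thus $4/(m_+^{-1}+m_-^{-1})=16/\sum_{a,b}\pi_{ab}^{-1}$, which proves the formula. When $\theta_{rt}=0$, this conditional minimum equals $w_rw_t$. Setting $\theta_{rt}$ to zero changes the logarithm of each of $\pi_{ab}$, $w_r$ and $w_t$ by at most $2|\theta_{rt}|$. This proves the inequality. □

The next lemma is Bernstein's inequality for permutations, with the exact variance. The coupling in its proof is due to Hájek (1960).

**Lemma A.3.** *Let $f$ have empirical variance $v$ in the pooled sample, with $|f|\le b$ and $n>1$. Under random permutation of the labels, for $x>0$,*

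$$\mathrm{pr}\big\{(1-n^{-1/2})|D(f)|>(2vx/n)^{1/2}+bx/n\big\}\le2e^{-x}.$$

*Proof.* Center the $N$ values of $f$, order them at random, and let $S_k$ be the sum of the first $k$. Then $D(f)=S_{n_1}/n$. The conditional mean of $S_k$ given $S_{n_1}$ is $(k/n_1)S_{n_1}$ for $k\le n_1$, and $\{(N-k)/n_2\}S_{n_1}$ for $k\ge n_1$. Let $k^*$ be an independent binomial variable with parameters $N$ and $n_1/N$. Its variance is $n\le\min(n_1,n_2)$, so $\mathbb E[S_{k^*}\mid S_{n_1}]=aS_{n_1}$ with $a\ge1-n^{-1/2}$. By Jensen's inequality, the moment generating function of $aS_{n_1}$ is at most that of $S_{k^*}$. The variable $S_{k^*}$ is distributed as a sum of independent centered terms, bounded by $2b$, with total variance $nv$. Bernstein's bound for its moment generating function gives the result. □

**Lemma A.4.** *Let $|g|,|g'|\le b\le1$, and put $\ell_g=e^g/\mathbb Ee^g$. Then, with absolute constants,*

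$$\mathbb E[\ell_gf]-\mathbb Ef=\mathrm{Cov}(f,g)+O(\|f\|_\infty b^2),$$

$$\mathbb E[\ell_g\log\ell_g]=\tfrac12\mathrm{Var}(g)+O(b^3),\qquad\log\mathbb E[\ell_g\ell_{g'}]=\mathrm{Cov}(g,g')+O(b^3).$$

*Proof.* Use $\ell_g=1+g-\mathbb Eg+O(b^2)$ and $\log\mathbb Ee^g=\mathbb Eg+\frac12\mathrm{Var}(g)+O(b^3)$. □

### A.2 Efficiency

*Proof of Theorem 2.1.* By Menger's theorem, one of two cases occurs.

*Case 1: a node $v$ separates $r$ from $t$.* Split the other nodes into $V_1\ni r$ and $V_2\ni t$, with no edge between the two sets. By (1), the vectors $U=(X_lX_v)_{l\in V_1\cup\{v\}}$ and $U'=(X_mX_v)_{m\in V_2\cup\{v\}}$ are independent. Let $a$ and $b$ be the linear forms in $U$ and $U'$, respectively, with

$$\mathbb E[aU_l]=I(l=r),\qquad\mathbb E[bU'_m]=I(m=t).$$

Since $U_v=U'_v=1$, we have $\mathbb Ea=\mathbb Eb=0$. The linear form $X_va$ therefore has the defining property of $Z_r$, and likewise $Z_t=X_vb$. Hence $\omega_{rt}=0$ and $\psi_{rt}=ab$. For $l\in V_1$ and $m\in V_2$, we get $\mathbb E[abX_lX_m]=I(l=r,m=t)$. Every other product $X_lX_m$ is a function of $U$ alone or of $U'$ alone, and so is orthogonal to $ab$. Thus $ab$ is a centered quadratic satisfying (4), and it equals $q_{rt}$.

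*Case 2: the nodes split into $V_1\ni r$ and $V_2\ni t$, joined at most by the edge $(r,t)$.* Now $U=(X_lX_r)_{l\in V_1}$, $U'=(X_mX_t)_{m\in V_2}$ and $\eta=X_rX_t$ are independent. Define $a$ and $b$ as before. This time $\mathbb Ea=\mathbb Eb=1$. Put $\rho=\tanh\theta_{rt}$ and $\xi=(\eta-\rho)/(1-\rho^2)$, so that

$$\mathbb E\eta=\rho,\qquad\mathbb E\xi=0,\qquad\mathbb E[\xi\eta]=1,\qquad\eta(1-\rho\xi)=\xi.$$

Checking the defining property gives $Z_r=X_r(a-\rho\xi)$ and $Z_t=X_t(b-\rho\xi)$. In particular, $\omega_{rt}=-\rho/(1-\rho^2)$. Consider

$$\phi=\xi(a+b-1)+\eta(1-a)(1-b).$$

This variable is orthogonal to every function of $U$ alone or of $U'$ alone. For $l\in V_1$ and $m\in V_2$,

$$\mathbb E[\phi X_lX_m]=\mathbb E[\phi\,\eta U_lU'_m]=\mathbb E[abU_lU'_m]=I(l=r,m=t).$$

So $\phi$ is an influence function. Moreover, since $\rho\eta\xi=\eta-\xi$,

$$Z_rZ_t-\phi=-\rho\xi^2=2\omega_{rt}^2\eta+\text{constant}.$$

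Hence $\phi=\psi_{rt}-\mathbb E\psi_{rt}$ is a quadratic, and it equals $q_{rt}$.

In both cases, (7) gives $s^*_{rt}$. If $\theta_{rt}=0$, then $w_r$ is a function of $U$ and $w_t$ is a function of $U'$. Lemma A.2 then gives $F_{rt}=\nu_r\nu_t$. □

*Proof of Proposition 2.2.* (a) We have $\lambda_r=1$ exactly when the conditional mean $\tanh u_r$ is linear. An odd function of at most two signs is linear. Suppose that $r$ has at least three neighbors, two of them with couplings $a$ and $b$. Fix the remaining signs so that their contribution $h$ to $u_r$ is nonzero. The mixed second difference of $\tanh u_r$ in the two free signs is

$$\frac{2\sinh2h}{\cosh2h+\cosh2(a+b)}-\frac{2\sinh2h}{\cosh2h+\cosh2(a-b)}\ne0,$$

so $\tanh u_r$ is not linear.

(b) The preceding proof gives $\omega_{rj}=-\sinh\theta_{rj}\cosh\theta_{rj}$ for $j\ne r$, and $\Sigma_{rj}=\tanh\theta_{rj}$ for neighbors. The identity $\sum_j\omega_{rj}\Sigma_{rj}=1$ then yields $\omega_{rr}$. The products $X_rX_j$ over the neighbors $j$ of $r$ are independent. Let $H=\sum_j\theta_{rj}\xi_j$, with independent uniform signs $\xi_j$. A change of measure and the symmetry of $H$ give

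$$\nu_r=\frac{\mathbb E[e^H\operatorname{sech}^2H]}{\prod_j\cosh\theta_{rj}}=\frac{\mathbb E[\operatorname{sech}H]}{\prod_j\cosh\theta_{rj}}.\tag{9}$$

Finally, taking $g=0$ in (5) gives $F_{rt}\le\nu_r$.

(c) Let $V_1\ni r$ and $V_2\ni t$ be the two trees. Write the influence function as $\phi=\sum_j\varepsilon_j\ell_j/\nu_j$, with $\ell_j$ linear in $X_{-j}$. Let $b$ be the part of $\ell_r$ that involves $V_2$, and $a$ the part of $\ell_t$ that involves $V_1$. Since distinct trees are independent and symmetric,

$$1=\mathbb E[\phi X_rX_t]=\mathbb E[bX_t]+\mathbb E[aX_r].$$

Exchanging $r$ and $t$ if necessary, we may assume that $\mathbb Eb^2\ge1/4$.

The variable $Y=\varepsilon_r/\nu_r-Z_r$ is orthogonal to all linear forms, so $\mathbb EY^2=1/\nu_r-\omega_{rr}$. It is also orthogonal to $\varepsilon_j$ for $j\in V_1\setminus\{r\}$. Indeed, let $k$ be the neighbor of $r$ in the direction of $j$. Since $Y$ involves only $r$ and its neighbors, its conditional mean given $X_r$ and the branch containing $j$ is an odd function of $(X_r,X_k)$. That function is linear, and hence zero.

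Now $\mathbb E[\varepsilon_jX_lYb]$ vanishes unless one of $j,l$ lies in each of $V_1,V_2$, and in that case it factorizes. It follows that $\mathbb E[\phi Yb]=\mathbb EY^2\,\mathbb Eb^2$. The Cauchy–Schwarz inequality gives $\mathbb E\phi^2\ge\mathbb EY^2\,\mathbb Eb^2\ge\mathbb EY^2/4$. □

*Proof of Theorem 2.3.* Constants depend only on $K$. Applying (A1) to linear forms gives $\|\Sigma\|\le4K$. Thus $\mathbb Eu_r^2\le4K^3$, and Lemma A.1 applies. For a symmetric matrix $A$, we have $\nabla_j(x^TAx)=4x_j(Ax)_j-4A_{jj}$, so

$$\mathrm{Var}(X^TAX)\le C\|A\|_F^2.\tag{10}$$

For a symmetric array $A=(A_{klm})$ with slices $A_j=(A_{jlm})_{l,m}$, put

$$H_A(x)=\sum_{k,l,m}A_{klm}(x_kx_lx_m-3\Sigma_{lm}x_k).$$

Taylor's formula gives

$$\nabla_jH_A=6x_j\{x^TA_jx-\mathrm{tr}(A_j\Sigma)\}-12\sum_mA_{jjm}x_m+8x_jA_{jjj}.$$

By (A1) and (10), $\mathrm{Var}(H_A)\le C\|A\|_F^2$.

Let $\kappa_{jklm}=\mathbb E[X_jX_kX_lX_m]-\Sigma_{jk}\Sigma_{lm}-\Sigma_{jl}\Sigma_{km}-\Sigma_{jm}\Sigma_{kl}$. Fix $r$, and take $A_{klm}=\sum_j\omega_{rj}\kappa_{jklm}$. Then $\|A\|_F^2=\mathbb E[Z_rH_A]\le C\|A\|_F$, so $\|A\|_F\le C$. By the definition of $\kappa$ and (4),

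$$\mathrm{Cov}(Z_rZ_t-q_{rt},X_lX_m)=\sum_k\omega_{tk}A_{klm},\qquad l<m.$$

Every quadratic satisfies $\mathrm{Var}(Q)\le\|\mathcal I^{-1}\|\,\|\mathrm{Cov}(Q,T)\|_2^2$. Therefore

$$\sum_{t\ne r}\mathrm{Var}(Z_rZ_t-q_{rt})\le\|\mathcal I^{-1}\|\,\|\Omega\|^2\|A\|_F^2\le C.$$

Since $\sum_t\omega_{rt}^2\le C$ and $s^*_{rt}\le C$, the first two sums in the theorem are bounded, by (6) and (7).

It remains to show that $\sum_{t\ne r}(F_{rt}-\nu_r\nu_t)^2\le C$. By Lemma A.2 and $\sum_t\theta_{rt}^2\le K^2$, it is enough to bound $\sum_t\mathrm{Cov}(w_r,w_t)^2$. This sum is at most the supremum of $\mathrm{Var}(\sum_ta_tw_t)$ over unit vectors $a$. With $f=\operatorname{sech}^2$,

$$\nabla_j\sum_ta_tw_t=2x_j\sum_t\theta_{jt}a_tf'(u_t)+O\Big(\sum_t\theta_{jt}^2|a_t|\Big).$$

The matrices $\Theta$ and $(\theta_{jt}^2)$ have operator norms at most $K$ and $K^2$. Hence the squares of these differences have a bounded sum over $j$, and (A1) completes the proof. □

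*Proof of Theorem 2.4.* We bound $s^*_{rt}$ from above by means of a Gibbs sampler, and then match the bound with a quadratic. By Lemma A.1, $\|\Omega\|$ and $\|\mathcal I^{-1}\|$ are bounded.

Write $\mathrm{av}$ for an average over nodes or over pairs. Write $\bar o(1)$ for an array whose average absolute value tends to zero as $p\to\infty$, with the auxiliary parameters fixed. Constants in $O(\cdot)$ depend only on $K$. Call a family $(f_r)$ *local* if $f_r$ is bounded and depends only on the nodes within a bounded distance of $r$, both uniformly in $r$ and $p$. Only $O(p)$ pairs lie within any fixed distance, and we may ignore them in averages.

Conditioning on $X_{B(r,R)^c}$ and applying (A2) shows that

$$\mathrm{Cov}(f_r,f'_t)=\bar o(1)\quad\text{for even local families }(f_r),(f'_t).\tag{11}$$

In particular, $F_{rt}=\nu_r\nu_t+\bar o(1)$ by Lemma A.2. It remains to treat the first two terms of $\mathcal D_p$. Fix $\eta\in(0,1)$.

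*Step 1: the sampler.* We use the parallel Gibbs sampler of Feng et al. (2017). In each round the nodes receive independent uniform labels. Every node whose label exceeds those of its neighbors is redrawn from its conditional law. The set $S$ of redrawn nodes contains no edge, and it contains any given node with probability at least $1/(K+1)$. The transition operator $P$ is an average of conditional expectations, so it is self-adjoint with spectrum in $[0,1]$. For every $j$,

$$\mathbb E[f(1-P)f]=\mathbb E\,\mathrm{Var}(f\mid S,X_{S^c})\ge(K+1)^{-1}\mathbb E\,\mathrm{Var}(f\mid X_{-j}).\tag{12}$$

For $f=b^TX$, the middle term equals $\sum_jb_j^2\nu_j\,\mathrm{pr}(j\in S)\ge c\|b\|_2^2$, where $c>0$ depends only on $K$.

Let $X'$ be the state after $\tau$ rounds started from $X$. Put

$$g=g^\tau=\mathbb E[X'\mid X],\qquad\Gamma=\mathbb E[gg^T],\qquad A=\Sigma-\Gamma=\mathbb E\,\mathrm{Cov}(X'\mid X).$$

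The coordinate $X'_r$ depends only on the initial values and the random choices in $B(r,\tau)$. Hence $(g_r)$ is an odd local family, and $A_{rt}=0$ when $r$ and $t$ are more than $2\tau$ apart. Since $1-P^{2\tau}\succeq1-P$, the spectrum of $A$ lies in an interval $[c,C_\tau]$. Choose a polynomial $\varphi$, independent of $p$, with $|x\varphi(x)-1|\le\eta$ on this interval.

*Step 2: an upper bound for $s^*_{rt}$.* Let $\tilde Z=\varphi(A)(X'-g)$. The matrix $E=\mathbb E[\tilde ZX'^T]=\varphi(A)A$ satisfies $\|E-I\|\le\eta$. Given $X$, the variable $\tilde Z_r$ is centered and depends only on random choices near $r$. So for distant $r$ and $t$, we have $\mathbb E[\tilde Z_r\tilde Z_t]=0$. Likewise, $\mathbb E[\tilde Z_r\tilde Z_tX'_lX'_m]$ vanishes unless one index, say $l$, is near $r$ and the other is near $t$. In these boundedly many cases it equals

$$\mathbb E\big\{\mathbb E[\tilde Z_rX'_l\mid X]\,\mathbb E[\tilde Z_tX'_m\mid X]\big\}=E_{rl}E_{tm}+\bar o(1),$$

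by (11), because the inner expectations are even and local. The coefficient vector of $q_{rt}$ has bounded $\ell_2$ norm, and $[q_{rt}]_{rt}=s^*_{rt}$. Therefore

$$\mathbb E[\tilde Z_r\tilde Z_t\,q_{rt}(X')]=s^*_{rt}+O(\eta)+\bar o(1).$$

In the same way, $\mathbb E[\tilde Z_r^2\tilde Z_t^2]=(A^{-1})_{rr}(A^{-1})_{tt}+O(\eta)+\bar o(1)$. The Cauchy–Schwarz inequality and $s^*_{rt}\ge1$ give

$$s^*_{rt}\le(A^{-1})_{rr}(A^{-1})_{tt}+O(\eta)+\bar o(1).\tag{13}$$

*Step 3: $\Gamma$ is close to a matrix of small rank.* It suffices to prove the theorem along a further subsequence of any given subsequence. We may therefore assume that $a(\tau)=\lim_p\mathrm{av}\,\mathbb E(g_r^\tau)^2$ exists for every $\tau$. This sequence decreases to a limit $a(\infty)$. For $\tau'\ge\tau$, the spectral theorem and (12) give

$$\mathbb E(g_r^\tau-g_r^{\tau'})^2\le\mathbb E(g_r^\tau)^2-\mathbb E(g_r^{\tau'})^2,\qquad\mathbb E\,\mathrm{Var}(g_r^{\tau'}\mid X_{-j})\le(K+1)/\tau'.$$

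Let $k=\lceil1/\eta\rceil$. For $l\in B(r,4k)$, put $h=g_r^\tau g_l^\tau$ and $h'=g_r^{\tau'}g_l^{\tau'}$. Given $X_{B(r,R)^c}$, all configurations on $B(r,R)$ have probability bounded below, so this conditional law satisfies a Poincaré inequality with a constant depending on $R$. Thus $\mathbb E\,\mathrm{Var}(h'\mid X_{B(r,R)^c})\le C_R/\tau'$, and

$$\mathrm{Var}(h)\le\mathrm{Var}\{\mathbb E[h\mid X_{B(r,R)^c}]\}+2\mathbb E(h-h')^2+2C_R/\tau'.$$

The function $h$ is even and local. Let $p$, then $\tau'$, then $R$ tend to infinity, and use (A2). We obtain

$$\limsup_p\frac1p\sum_r\sum_{l\in B(r,4k)}\mathrm{Var}(g_r^\tau g_l^\tau)\le C_k\{a(\tau)-a(\infty)\}.\tag{14}$$

In every component with at least $k$ nodes, choose a maximal set of centers more than $2k$ apart, and assign each node to a nearest center. Each resulting cell $V$ has at least $k$ nodes and diameter at most $4k$. Put

$$\delta_V=\sum_{r,l\in V}\mathrm{Var}(g_rg_l)=\mathbb E\|g_Vg_V^T-\Gamma_{VV}\|_F^2 .$$

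Some value $v$ of $g_V$ satisfies $\|vv^T-\Gamma_{VV}\|_F^2\le\delta_V$. The orthogonal projection $\Pi_V$ onto $v^\perp$ then has $\mathrm{tr}(\Pi_V\Gamma_{VV})\le(|V|\delta_V)^{1/2}$. On components with fewer than $k$ nodes, $g^\tau$ tends to zero uniformly as $\tau\to\infty$, and we use the identity projection.

Let $\Pi$ be the direct sum of these projections. Its kernel has dimension at most $\eta p$. By (14) and the Cauchy–Schwarz inequality, we can fix $\tau$ so that

$$\mathrm{tr}(\Pi\Gamma)\le\eta p\quad\text{for all large }p.\tag{15}$$

*Step 4: conclusion.* Let $H_0$ be the inverse of $\Pi A\Pi$ on the range of $\Pi$. By interlacing, $\mathrm{tr}H_0\ge\mathrm{tr}A^{-1}-\eta p/c$. The matrix $H=\Pi\varphi(\Pi A\Pi)\Pi$ satisfies $\|H\|\le2/c$ and $2H-HAH\succeq(1-\eta^2)H_0$. The coordinates of $\bar Z=HX$ form a local family of linear forms. By (15),

$$\sum_r\mathbb E(Z_r-\bar Z_r)^2=\mathrm{tr}\,\Omega-\mathrm{tr}(2H-HAH)+\mathrm{tr}(H\Gamma H)\le\mathrm{tr}(\Omega-A^{-1})+O(\eta p).$$

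Since $A\preceq\Sigma$, we have $A^{-1}\succeq\Omega$. It follows that both $\mathrm{av}\,\mathbb E(Z_r-\bar Z_r)^2$ and $\mathrm{av}\,|(A^{-1})_{rr}-\omega_{rr}|$ are $O(\eta)$. In particular, $H_{rr}=\mathbb E[\bar Z_rZ_r]$ and $\mathbb E\bar Z_r^2$ are within $O(\eta^{1/2})$ of $\omega_{rr}$ on average. For distant pairs, $[\bar Z_r\bar Z_t]_{rt}=H_{rr}H_{tt}$. By (4), (11) and (13),

$$\mathrm{av}\,\mathrm{Var}(\bar Z_r\bar Z_t-q_{rt})\le\mathrm{av}\{\mathbb E\bar Z_r^2\,\mathbb E\bar Z_t^2-2H_{rr}H_{tt}+s^*_{rt}\}+o(1)\le O(\eta^{1/2})+o(1).\tag{16}$$

Also, $\mathrm{av}\,\mathbb E|Z_rZ_t-\bar Z_r\bar Z_t|=O(\eta^{1/2})$ and $\mathrm{av}\,\omega_{rt}^2=O(1/p)$. Since $\eta$ is arbitrary, the first term of $\mathcal D_p$ tends to zero. So does the second, because $s^*_{rt}=H_{rr}H_{tt}+\mathrm{Cov}(q_{rt},q_{rt}-\bar Z_r\bar Z_t)$ for distant pairs.

Finally, suppose that $\|\omega_r\|_1\le M_0$ for all $r$. Approximating $Z_r^2$ by the even local function $\min(\bar Z_r^2,M_0^2)$ shows that $\mathrm{Cov}(Z_r^2,Z_t^2)=\bar o(1)$. The computation in (16), with $Z$ in place of $\bar Z$, then gives $\mathrm{av}\,\gamma_{rt}^2\to0$. □

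*Proof of Corollary 2.5.* Write $X_A=\prod_{j\in A}X_j$ in this proof. Suppose that the couplings and external fields of one model are at least the absolute values of those of a second, primed model. Lebowitz (1977) proved that

$$\langle X_B\rangle-\langle X_B\rangle'\ge\big|\langle X_A\rangle\langle X_AX_B\rangle'-\langle X_AX_B\rangle\langle X_A\rangle'\big|.\tag{17}$$

Let $\langle\cdot\rangle_\delta$ denote expectation with a uniform external field $\delta\ge0$. Let $\langle\cdot\rangle_{\delta,j}$ denote the same expectation with all nodes outside $B(r,j)$ fixed at $+1$.

Take a set $A\subset B(r,k)$ of even size and $k\le j\le R$. By (17), the zero-field conditional mean of $X_A$ given the nodes outside $B(r,j)$ is at most $\langle X_A\rangle_{\delta,j}$. A variable $Y\in[-1,y]$ with $y\le1$ has variance at most $2(y-\mathbb EY)$. Conditioning on fewer nodes lowers the variance of a conditional mean, so

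$$\mathrm{Var}\{\mathbb E[X_A\mid\text{nodes outside }B(r,R)]\}\le2(\langle X_A\rangle_{\delta,j}-\langle X_A\rangle_0).\tag{18}$$

Every $f$ in the definition of $\mathcal E_p(k,R)$ is a combination of boundedly many such $X_A$, with coefficients at most one in absolute value.

(b) Take $\delta=0$ and $j=R$. Let $\mu^\pm$ be the plus and minus states on the lattice or on the regular tree. Local limits of the torus measures are translation-invariant Gibbs measures, and these are mixtures of $\mu^+$ and $\mu^-$ (Raoufi, 2020). On the regular graphs, the law around a random node converges in probability to $(\mu^++\mu^-)/2$ (Montanari et al., 2012). In both cases, the two expectations on the right of (18) tend to $\mu^+(X_A)$, on average over $r$, as $p$ and then $R$ tend to infinity. Thus (A2) holds.

(a) We combine a boundary estimate in the spirit of Dembo and Montanari (2010) with the free-energy argument of Lebowitz (1977). For a vector $h\ge0$ of fields, let $m(h)=\sum_{l\in B(r,k)}\langle X_l\rangle_h$. Its first partial derivatives are nonnegative, and its second partial derivatives are nonpositive (Griffiths et al., 1970). Hence $\delta\sum_i\partial_im(\delta\mathbf 1)\le m(\delta\mathbf 1)\le C_k$. For some $j\in[k,R]$, the sphere $S_j$ of radius $j$ around $r$ therefore satisfies

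$$\sum_{i\in S_j}\partial_im(\delta\mathbf 1)\le\frac{C_k}{\delta(R-k)}.$$

Let $C$ be twice the largest row sum of $\Theta$. By the FKG inequality, the law on $B(r,j)$ under $\langle\cdot\rangle_{\delta,j}$ lies stochastically between the laws with fields $\delta\mathbf 1$ and $\delta\mathbf 1+C\mathbf 1_{S_j}$. A monotone coupling and concavity give

$$\langle X_A\rangle_{\delta,j}-\langle X_A\rangle_\delta\le m(\delta\mathbf 1+C\mathbf 1_{S_j})-m(\delta\mathbf 1)\le\frac{C_k}{\delta(R-k)}.\tag{19}$$

Comparison with the model on a spanning tree of $B(r,k)$ shows that $\langle X_A\rangle_\delta\ge c_k>0$. Put $\varrho(A)=\langle X_A\rangle_0/\langle X_A\rangle_\delta$. For an edge $e$ inside the ball, (17) gives $|\varrho(A\triangle e)-\varrho(A)|\le c_k^{-2}(\langle X_e\rangle_\delta-\langle X_e\rangle_0)$. Every set of even size is a symmetric difference of edges of the spanning tree, and $\varrho(\emptyset)=1$. Thus

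$$\langle X_A\rangle_\delta-\langle X_A\rangle_0\le1-\varrho(A)\le C_k\sum_{e\subset B(r,k)}J_e(\langle X_e\rangle_\delta-\langle X_e\rangle_0).\tag{20}$$

The difference between the log-partition functions with fields $\delta$ and $0$ lies in $[0,\delta p]$. Its derivative in $\beta$ is $\sum_eJ_e(\langle X_e\rangle_\delta-\langle X_e\rangle_0)$. Combine (18)–(20), integrate over the given interval, and take $\delta=(R-k)^{-1/2}$. Uniformly in $p$,

$$\int\mathcal E_p(k,R)\,d\beta\le C_k(R-k)^{-1/2}.$$

Suppose that $\mathcal D_p>\eta$ on a set of measure at least $\eta$, for infinitely many $p$. For $k,j\ge1$, choose $R_{kj}$ such that $\{\beta:\mathcal E_p(k,R_{kj})>1/j\}$ has measure at most $\eta2^{-k-j-1}$ for all $p$. We can then select $\beta_p$ outside all these sets with $\mathcal D_p>\eta$. Since $\mathcal E_p(k,R)$ is nonincreasing in $R$, the networks $\beta_pJ_p$ satisfy (A2). This contradicts Theorem 2.4. □

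### A.3 Global Testing

Let $\mathrm{pr}_0$ be the law of the data when $\Theta_1=\Theta_2=\Theta$. Population moments are taken under $\Theta$, and $e=(r,t)$ denotes a pair. The coefficients of $\psi_e$ and $\hat\psi_e$, including the constant term, have $\ell_1$ norm at most $3M^2$.

*Proof of Theorem 3.1.* When the two distributions agree, the labels are exchangeable given the pooled sample. This gives the level. The functions $\hat\psi_e$ and the variances $\hat\sigma_e^2$ depend only on the pooled sample. Lemma A.3 with $x=\log(p^2/\alpha)$ and a union bound show that the critical value is at most $\{2+o(1)\}(\log p)^{1/2}$, for every data set.

Fix an alternative in $\mathcal V(c,\mathcal R)$, let $\Delta=\Theta_1-\Theta_2$, and choose $e\in\mathcal R$ with $|\Delta_e|\ge c\epsilon(s_e^*)^{1/2}$. We first control the effect of estimating $\Omega$ under $\mathrm{pr}_0$, and then change measure.

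Let $x=C_0M^4\log p$ with a large constant $C_0$, and put $\delta=(x/n)^{1/2}\asymp M^2\epsilon$. By Hoeffding's inequality, all pooled moments of order at most four are within $\delta$ of their means, except with $\mathrm{pr}_0$-probability at most $e^{-x}$. The population objective in Step 1 of the algorithm is $(b-\omega_r)^T\Sigma(b-\omega_r)-\omega_{rr}$. On this event, therefore, for all $r,t$,

$$(\hat\omega_r-\omega_r)^T\Sigma(\hat\omega_r-\omega_r)\le2M^2\delta,\qquad(\hat\omega_{rt}-\omega_{rt})^2\le2M^2\delta\,\omega_{tt}\le2M^3\delta.$$

The population second moment of the function $\hat\psi_e-\psi_e$ is thus $O(M^5\delta)$. Its pooled second moment differs from this by $O(M^4\delta)$, and so is $O(M^7\epsilon)$. Apply Lemma A.3 conditionally on the pooled sample, and note that $M^{11}\epsilon\to0$ by (A3). Except with $\mathrm{pr}_0$-probability at most $3e^{-x}$,

$$|D(\hat\psi_e-\psi_e)|\le C\epsilon\{(M^{11}\epsilon)^{1/2}+M^6\epsilon\}=o(\epsilon),\qquad\hat\sigma_e=(s_e^*)^{1/2}+o(1).\tag{21}$$

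By Lemma A.4, the likelihood ratio of the alternative with respect to $\mathrm{pr}_0$ has second moment at most $\exp(CNM^4\epsilon^2)$. This is at most $e^{x/2}$ when $C_0$ is large. By the Cauchy–Schwarz inequality, (21) holds with probability tending to one under the alternative as well.

Lemma A.4 and (4) show that, under the alternative, $D(\psi_e)$ has mean

$$\mathrm{Cov}\Big(\psi_e,\sum_{l<m}\Delta_{lm}X_lX_m\Big)+O(M^6\epsilon^2)=\Delta_e+O(\gamma_eM^2\epsilon+M^6\epsilon^2)=\Delta_e+o(\epsilon).$$

Its variance is $O(s_e^*/n)$, because the densities of $\mathrm{pr}_{\Theta_k}$ with respect to $\mathrm{pr}_\Theta$ are bounded. Chebyshev's inequality and (21) give $L_{n,p}\ge\{c-o_{\mathrm p}(1)\}(\log p)^{1/2}$. All bounds are uniform over $\mathcal V(c,\mathcal R)$, and $c>2$. □

*Proof of Theorem 3.2.* For large $p$, at least $\eta p^2/2$ pairs $e=(r,t)$ in $\mathcal S$ satisfy

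$$\gamma_e\le(\log p)^{-2},\qquad\|\omega_r\|_2+\|\omega_t\|_2\le C.$$

Under (A1), this follows from Theorem 2.3 and Lemma A.1. In a forest, it follows from Theorem 2.1 after discarding the at most $\eta p/2$ nodes of degree above $4/\eta$.

For these pairs, the coefficients $[\psi_e]_{lm}$ have bounded $\ell_2$ norm, and $\mathrm{Var}(\psi_e)$ is bounded by (7). By (4),

$$\mathrm{Cov}(\psi_e,\psi_{e'})=[\psi_e]_{e'}+O\{(\log p)^{-2}\}.$$

For each $e$, only $O\{(\log p)^4\}$ coefficients exceed $(\log p)^{-2}$ in absolute value. A greedy selection therefore yields $m\ge p^2/\{C(\log p)^4\}$ pairs whose functions $\psi_e$ have mutual correlations $O\{(\log p)^{-2}\}$.

Take $c'$ with $\max(c,0)<c'<2$. For each selected pair, put $g_e=c'\epsilon\,\psi_e/\mathrm{Var}(\psi_e)^{1/2}$. Define $\Theta_1$ and $\Theta_2$ by tilting $\mathrm{pr}_\Theta$ with $(n_2/N)g_e$ and $-(n_1/N)g_e$, respectively. Both are Ising models within distance $6M^2\epsilon$ of $\Theta$. Their difference at $e$ is

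$$[g_e]_e=\mathrm{Cov}(g_e,q_e)=\{c'+o(1)\}\epsilon(s_e^*)^{1/2}.$$

So this alternative belongs to $\mathcal V(c,\mathcal S)$. Let $\ell_e$ be the likelihood ratio of the data with respect to $\mathrm{pr}_0$.

We use a truncated second moment. Since $n_1(n_2/N)^2+n_2(n_1/N)^2=n$ and $NM^6\epsilon^3\to0$, Lemma A.4 gives, uniformly in $e\ne e'$,

$$\log\mathbb E_0[\ell_e\ell_{e'}]=c'^2(\log p)\,\mathrm{Corr}(\psi_e,\psi_{e'})+o(1)=o(1).$$

Under the $e$-th alternative, $\log\ell_e$ has mean $(c'^2/2)\log p+o(1)$ and variance $O(\log p)$. Since $c'^2/2<2$, the event $\ell_e\le m/\log p$ has probability tending to one under that alternative. Hence $\bar\ell=m^{-1}\sum_e\ell_eI(\ell_e\le m/\log p)$ satisfies

$$\mathbb E_0\bar\ell\to1,\qquad\mathbb E_0\bar\ell^2\le(\log p)^{-1}+1+o(1).$$

It follows that $m^{-1}\sum_e\ell_e\to1$ in $L^1(\mathrm{pr}_0)$. The average power of any test in $\mathcal T_\alpha$ over these alternatives is therefore at most $\alpha+o(1)$. □

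*Proof of Proposition 3.3.* By the formula in Lemma A.2, each $F_{lm}$ at $\Theta_1$ is within a factor $1+o(1)$ of its value at $\Theta$, uniformly. Let $y^2=z_\alpha+4\log p-\log\log p$. At the changed pair, $\widetilde W_{rt}$ has variance one and mean at most $\{c+o(1)\}(\log p)^{1/2}$ in absolute value. So $|W_{rt}|\ge y$ has probability $o(1)$.

Every other $\widetilde W_{lm}$ is a standardized sum of independent, centered, bounded variables, and $y=o(n^{1/6})$. By Cramér's moderate deviation theorem, uniformly over these pairs,

$$\mathrm{pr}\big[|\widetilde W_{lm}|\ge y-o\{(\log p)^{-1/2}\}\big]=\{2+o(1)\}\{1-\Phi(y)\},$$

where $\Phi$ is the standard normal distribution function. By (8) and a union bound, the power is at most

$$p^2\{1-\Phi(y)\}+o(1)=(8\pi)^{-1/2}e^{-z_\alpha/2}+o(1)=-\log(1-\alpha)+o(1).\qquad\square$$
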